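# A short proof of the optimal bound for online searching with turn cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic searcher looks for a target on $m\ge2$ concurrent rays and pays a turn cost $d>0$ for each unsuccessful exploration of a ray. Let $M=m^m/(m-1)^{m-1}$. The least additive term compatible with the optimal competitive ratio $1+2M$ is $(M-m)d$. This was stated by Demaine, Fekete and Gal [TCS 2006], and proved by Angelopoulos, Arsénio and Dürr [TCS 2017] through LP duality and the spectral analysis of a linear recurrence. We give an elementary, self-contained proof that needs neither tool and does not assume that the rays are visited cyclically. We also give a short independent proof of their theorem on the recurrence.

*Keywords:* Ray search, turn cost, competitive analysis, linear recurrences.

## 1. Introduction

A searcher who does not know where to look must decide how long to persist in one direction before trying another. The *star search* problem is a basic model of this dilemma. There are $m$ infinite rays with a common origin, where the searcher starts. A target lies on an unknown ray at an unknown distance $h$, and is detected only when the searcher reaches it. A strategy is judged by comparing its cost with $h$.

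When reversing direction is itself expensive, a target very close to the origin already forces the searcher to pay for several turns. A guarantee must then have the form $\alpha h+B$. Our subject is the smallest additive term $B$ that can accompany the best ratio $\alpha$.

### 1.1. Related work

Without turn cost, the best deterministic ratio was found by Beck and Newman [4] for the line and by Gal [9] for $m$ rays; see also [3, 10]. It equals $1+2M$, where

$$a=\frac{m}{m-1},\qquad M=\frac{a^m}{a-1}=m\,a^{m-1}. \tag{1}$$

For turn cost $d$, Demaine, Fekete and Gal [6] gave a strategy of cost at most $(1+2M)h+(M-m)d$, and argued for its optimality by duality in an infinite linear program (LP). Angelopoulos, Arsénio and Dürr [1] showed that this form of duality can certify false bounds. They repaired the proof by constructing dual solutions for the finite truncations and passing to the limit. The construction rests on a sign theorem for a linear recurrence. Its proof counts the complex roots of the characteristic polynomial, finds the dominant one by Rouché's theorem, and then uses a Jordan decomposition and Vandermonde determinants. We know of no simpler earlier proof of the bound for general $m$.

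Infinite LPs are applied to several searchers in [2]. Bose and De Carufel [5] use the method of [6] to describe the trade-off between $\alpha$ and $B$ on the line. They also consider a known lower bound on $h$. They solve this variant on the line by means of explicit recurrences, and conjecture an optimal strategy for $m$ rays.

The tools we use are familiar. Sorting the turn points of a strategy is a standard device in ray search; see, e.g., [10, 13]. Bounding the ratios of consecutive terms is classical in the oscillation theory of difference equations [8, 12]. The argument closest to ours is that of Krizanc [11, Lemmas 3.3 and 3.4], for randomized search on the line without turn cost. He sorts the turn points and takes the limit inferior of the ratios of their partial sums, a step in which additive constants are lost.

### 1.2. Contribution of this paper

We prove directly that, for $m\ge2$ and $d>0$, the least additive term of a deterministic strategy with ratio $1+2M$ is $(M-m)d$ (Theorem 3). Our observation is that adding the constant $Md-B$ to the accumulated cost makes every constraint but the first exactly homogeneous. The ratio argument then works with an infimum in place of a limit inferior. It shows that the shifted cost grows by a factor of at least $a$ at every step, *including the earliest ones*, and the first constraint turns this into the bound on $B$. No dual solution is needed.

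The same proof handles larger ratios and a known lower bound on $h$ (Theorem 4), and confirms the conjecture of [5].

Section 2 derives the constraints that every competitive strategy satisfies, and Section 3 deduces the bound. These two sections contain the whole proof. Section 4 is independent of them. It obtains the sign theorem and the finite dual solutions of [1, Theorems 3 and 4] from one averaging identity.

## 2. Search strategies and their linear constraints

### 2.1. Preliminaries and definitions

Throughout, $m\ge2$ and $d>0$ are fixed, and $a$ and $M$ are given by (1). We use the cost model of [1, 6]. A (deterministic) *strategy* is an infinite sequence of *excursions*. In each one the searcher walks along some ray to a *depth* $x>0$ and returns to the origin. The rays may be chosen in any order. A completed excursion costs $2x+d$, where $d$ accounts for the turn on the ray and the turn at the origin together. Further reversals inside a ray could only add to this cost.

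A target at distance $h>0$ is found during the first excursion on its ray of depth at least $h$. The cost of finding it is $h$ plus the cost of all earlier excursions. A strategy is *$(\alpha,B)$-competitive* if it finds every target, at cost at most $\alpha h+B$.

### 2.2. The constraints of star search with turn cost

The inequalities below are the LP constraints that [1, 6] write for cyclic strategies. They hold for any strategy once its useful depths are sorted.

**Lemma 1.** *If a $(1+2M,B)$-competitive strategy exists, then there are numbers $0=x_0\le x_1\le x_2\le\cdots$ such that*

$$\sum_{j=1}^{i+m-1}(2x_j+d)\le 2Mx_i+B\qquad\text{for all } i\ge0. \tag{2}$$

*Proof.* Delete every excursion that goes no deeper than an earlier one on the same ray. Such excursions find no target, so no cost increases. On each ray the depths now increase, and they tend to infinity because every target is found. We can therefore list all the depths, with multiplicity, as $x_1\le x_2\le\cdots$.

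Fix $i\ge0$ and $h>x_i$. On each ray, mark the first excursion of depth at least $h$. Place the target at distance $h$ on the ray whose marked excursion comes last. Before that excursion, the searcher completes the other $m-1$ marked ones. It also completes all excursions of depth less than $h$, since each precedes the marked excursion of its own ray, and there are at least $i$ of these.

Any $i+m-1$ excursions cost at least as much as the $i+m-1$ shallowest. Hence

$$h+\sum_{j=1}^{i+m-1}(2x_j+d)\le(1+2M)h+B.$$

Letting $h$ decrease to $x_i$ gives (2). □

## 3. Finding the optimal additive term

For $t>1$ let $\varphi(t)=t^m/(t-1)$, so that $\varphi(a)=M$. The derivative of $\varphi$ has the sign of $(m-1)t-m$, so $\varphi$ is strictly decreasing on $(1,a]$. The main theorem uses the following lemma with $b=a$.

**Lemma 2.** *Let $1<b\le a$, and let $0<T_0\le T_1\le\cdots$ satisfy $T_{i+m-1}\le\varphi(b)\,(T_i-T_{i-1})$ for all $i\ge1$. Then $T_i\ge b\,T_{i-1}$ for all $i\ge1$.*

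*Proof.* Let $r=\inf_{i\ge1}T_i/T_{i-1}\ge1$. For every $i\ge1$,

$$r^{m-1}\le\frac{T_{i+m-1}}{T_i}\le\varphi(b)\Big(1-\frac{T_{i-1}}{T_i}\Big).$$

Taking the infimum over $i$ gives $r^{m-1}\le\varphi(b)(1-1/r)$. Thus $r>1$ and $\varphi(r)\le\varphi(b)$. Since $\varphi$ is strictly decreasing on $(1,b]$, we have $r\ge b$. □

We can now prove the main result.

**Theorem 3.** *For $m\ge2$ and $d>0$, a $(1+2M,B)$-competitive strategy exists if and only if $B\ge(M-m)d$.*

*Proof.* Suppose that such a strategy exists. Take the numbers $x_j$ of Lemma 1 and put

$$T_n=Md-B+\sum_{j=1}^{n}(2x_j+d),\qquad n\ge0.$$

We must show that $T_0\le md$, so we may assume $T_0>0$. Adding $Md-B$ to both sides of (2) gives

$$T_{i+m-1}\le M(2x_i+d)\qquad\text{for all } i\ge0. \tag{3}$$

For $i\ge1$ the right-hand side is $M(T_i-T_{i-1})$, so Lemma 2 applies with $b=a$. For $i=0$ it is $Md$. Therefore

$$a^{m-1}T_0\le T_{m-1}\le Md=a^{m-1}md,$$

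which proves the lower bound.

For the converse we check the strategy of [6]. It visits the rays cyclically, and its $j$-th excursion has depth $x_j=d(a^j-1)/2$. Given $h>0$, choose $i\ge0$ with $x_i\le h\le x_{i+1}$. One of the excursions $i+1,\dots,i+m$ finds the target, so the cost is at most

$$h+\sum_{j=1}^{i+m-1}da^j=h+Mda^i-md=h+2Mx_i+(M-m)d\le(1+2M)h+(M-m)d.\qquad\square$$

We end the section with an extension that requires no new idea. Note that $\varphi$ maps $(1,a]$ onto $[M,\infty)$, so every ratio of at least $1+2M$ is covered.

**Theorem 4.** *Let $m\ge2$, $d>0$, $\lambda\ge0$, $1<b\le a$ and $R=\varphi(b)$. If only targets with $h\ge\lambda$ are allowed, then a $(1+2R,B)$-competitive strategy exists if and only if*

$$B\ge B^*:=Rd-\frac{b}{b-1}(2\lambda+d).$$

*Proof.* In the proof of Lemma 1, delete also the excursions of depth less than $\lambda$, and set $x_0=\lambda$. Every $h>x_i$ is then allowed, so (2) holds with $R$ in place of $M$. Defining $T_n$ with $R$ in place of $M$, we obtain (3) with the same replacement. If $T_0=Rd-B\le0$, then $B\ge B^*$. Otherwise Lemma 2 gives $b^{m-1}T_0\le T_{m-1}\le R(2\lambda+d)$, and again $B\ge B^*$.

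Conversely, take the cyclic strategy with $2x_j+d=(2\lambda+d)b^j$. An allowed target has $x_i\le h\le x_{i+1}$ for some $i\ge0$, and is found at cost at most

$$h+(2\lambda+d)\frac{b^{i+m}-b}{b-1}=h+2Rx_i+B^*\le(1+2R)h+B^*.\qquad\square$$

In particular, suppose that $1<1+2\lambda/d\le a^{m-1}$, and take $b=(1+2\lambda/d)^{1/(m-1)}$. Then $B^*=0$, so the strategy above is $(1+2R,0)$-competitive. No strategy is $(1+2R-\varepsilon,0)$-competitive with $\varepsilon>0$, since it would be $(1+2R,-\varepsilon\lambda)$-competitive. This is the optimality conjectured in [5, Section 5.1]. Larger values of $\lambda$ are already covered by [5, Theorem 6].

## 4. Analysis of the dual recurrence

The dual solutions of [1] are generated from a *seed* $z\in[0,1]$ by

$$y_0=\dots=y_{m-2}=\frac1M,\qquad y_{m-1}=\frac{1-z}{M},\qquad y_i=y_{i-1}-\frac{y_{i-m}}{M}\quad(i\ge m). \tag{4}$$

Our proof of Theorem 3 made no use of this sequence. Since its sign pattern is the main technical result of [1], we show that this too has a short proof. We rescale by a characteristic root and look for a conserved quantity, a known technique for delay difference equations (cf. [7]).

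**Theorem 5** ([1, Theorem 3]). *Let $\zeta=m/M=a^{1-m}$. All terms of (4) are positive if and only if $z\le\zeta$. Moreover, for each $i_0\ge m$, some seed $z\in(\zeta,1)$ makes $y_i$ positive for $i<i_0$, zero for $i=i_0$, and negative for $i>i_0$.*

*Proof.* Put $v_i=Ma^iy_i$. Since $a^m/M=a-1=1/(m-1)$, the recurrence becomes $(m-1)v_i=mv_{i-1}-v_{i-m}$. This says that $(m-1)v_i-(v_{i-1}+\dots+v_{i-m+1})$ has the same value for all $i\ge m-1$. Now $v_{m-1}=a^{m-1}(1-z)$, and the preceding terms $1,a,\dots,a^{m-2}$ have mean $a^{m-1}-1$. Hence

$$v_i=\frac{v_{i-1}+\dots+v_{i-m+1}}{m-1}+c\quad\text{for all } i\ge m-1,\qquad\text{where } c=1-\frac z\zeta. \tag{5}$$

If $z\le\zeta$, then $c\ge0$, and all terms are positive by induction.

Let $z>\zeta$, so that $c<0$. If $m-1$ consecutive terms of $v$ are at most $\mu$, then by (5) and induction all later terms are at most $\mu+c$. Repeating this shows that $v_i\to-\infty$, which proves the first assertion.

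Still assuming $z>\zeta$, let $n\ge m-1$ be the first index with $y_n\le0$. For $n<i\le n+m-1$ we have $y_{i-m}>0$, so $y_i<y_{i-1}$. Thus the $m-1$ terms following $y_n$ are negative. By (5), $y_i<0$ for all $i>n$.

Finally, fix $i_0\ge m$. For $z=\zeta$ we have $y_{i_0}>0$. For $z=1$ we have $n=m-1$, so $y_{i_0}<0$. Being affine in $z$, the term $y_{i_0}$ vanishes for some $z\in(\zeta,1)$. Only $y_n$ can be zero, so $n=i_0$ for this seed. □

The finite dual solutions now follow by a telescoping sum, as in [1]. Below, $[P]$ is $1$ if $P$ holds and $0$ otherwise.

**Corollary 6** ([1, Theorem 4]). *For each $k\ge m$ there is a seed $z\in(\zeta,1)$ such that $(z,y_0,\dots,y_k)$ is feasible for the dual LP of index $k$. That is, its entries are nonnegative, their sum is at most $1$, and*

$$[j<m]\,z+\sum_{i=\max(0,j-m)}^{k}y_i\ \ge\ [j\le k+1]\,My_{j-1}\qquad\text{for } 1\le j\le m+k. \tag{6}$$

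*Proof.* Apply Theorem 5 with $i_0=m+k$, so that $y_0,\dots,y_{m+k-1}>0$ and $y_{m+k}=0$. Summing $y_i=M(y_{i+m-1}-y_{i+m})$ gives $\sum_{i=j-m}^ky_i=My_{j-1}$ for $m\le j\le m+k$. The case $j=m$ yields $z+\sum_{i=0}^ky_i=1$, and $1=My_{j-1}$ for $j<m$. So the left-hand side of (6) always equals $My_{j-1}$, which is positive. □

## 5. Conclusion

The optimal additive term in star search with turn cost follows from a growth property of the constraints themselves. After a shift by $Md-B$, the accumulated cost of the sorted excursions must grow by a factor of at least $m/(m-1)$ from the first step on. The difficulties with infinite duality identified in [1] therefore never arise. It would be interesting to know whether a similar shift simplifies the multi-searcher and scheduling bounds of [2].
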